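# Accelerating stochastic incremental mirror descent for nonsmooth sums by randomly stopped steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a sum of $m$ convex Lipschitz functions over a compact convex subset of $\mathbb R^n$, in an arbitrary norm. We are given a fixed subgradient selection for each summand and the mirror map of a bounded strongly convex function. We propose a stochastic incremental mirror descent method that reaches expected error $\varepsilon$ with, on average, $O(m\log\log m+\sqrt n\,L\varrho\Lambda/\varepsilon)$ subgradient evaluations. Here $L$ is the sum of the Lipschitz constants, $\varrho$ is the usual mirror descent radius and $\Lambda$ is one logarithmic factor. In exact real arithmetic, each evaluation is accompanied on average by $O(n)$ operations and $O(1)$ calls of the mirror map, and the working memory is $O(n)$. For $m\gg n$ and $\varepsilon\ll L\varrho/\sqrt m$ this improves on the bound $\widetilde O(m+\sqrt m\,L\varrho/\varepsilon)$ of accelerated smoothing methods, at the same cost per step and without proximal points. The method follows each subgradient for a random, state-dependent length, and is analysed by time reversal. On $\ell_p$ balls, for budgets between $\max\{m,n\}$ and $mn/9$, its complexity is optimal up to logarithms among subgradient methods whose order of visiting the summands does not depend on the oracle's answers.

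**Keywords.** Mirror descent, incremental algorithm, nonsmooth finite sum, acceleration, variance reduction, Nesterov smoothing, time reversal

## 1 Introduction

Incremental mirror descent is used for large sums because a step touches one summand, costs about one evaluation of the mirror map, and needs only a few stored vectors. Boţ and Böhm [5] analysed it with random sweeping. Bitterlich and Grad [3] replaced the subgradients by gradients of Nesterov smoothings [17]. Both obtained the rate $O(1/\sqrt N)$. At the end of [3] it is proposed to accelerate such schemes for nonsmooth summands by momentum, along the lines of the continuous-time mirror descent of Krichene, Bayen and Bartlett [14].

The following table places our answer among the known bounds. We normalize $L\varrho=1$, omit logarithms, and assume that the mirror map costs $O(n)$ operations.

| Method | Calls to summands | Oracle | Working memory |
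|---|---|---|---|
| Stochastic mirror descent [16] | $1/\varepsilon^2$ | subgradient | $n$ |
| Smoothing with accelerated variance reduction [1, 22] | $m+\sqrt m/\varepsilon$ | proximal point or smoothing | $n$ |
| Cutting planes (see [10]) | $mn$ | subgradient | $n^2$ |
| **Theorem 4.4** | $m+\sqrt n/\varepsilon$ | subgradient | $n$ |

For small $\varepsilon$, the first two bounds are optimal for their oracles if the dimension may be arbitrarily large [16, 22]. Incremental methods, however, are typically applied when there are more summands than variables, as in all three experiments of [3]. We show that in this situation the number of summands under the square root can be replaced by the number of variables **without making the iterations more expensive**. No matrix, bundle or table of past subgradients is stored. The gain is therefore also one in running time. For linear models with $s$-sparse data on a Euclidean ball, a step costs $O(s)$ operations.

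The idea is as follows. Mirror descent with stepsize $\eta$ pays an error of order $\eta^2$ in each of its $N$ steps. We follow each subgradient for a random length, whose stopping rate depends slightly on the current inner product of the subgradient with the momentum. For a suitable rate, the accumulated error is essentially the log-likelihood ratio between a time-reversed process and the algorithm. A change of variables in $\mathbb R^{2n}$ bounds its expectation by $O(n\Lambda)$, where $\Lambda$ grows only logarithmically with $N$. The price is a small *relative* error in the weight of each subgradient. Convexity of the summands and an inflated control variate absorb this error.

Several ingredients have precedents.

- Evaluating subgradients at a running average is the double averaging of Nesterov and Shikhman [18]; see also [8, 14]. Poisson clocks were used for acceleration in [11].
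- The control variate is that of Johnson and Zhang [13]. An $m\log\log m$ term appears for smooth sums in [21].
- Carmon, Livni and Yehudayoff [6] used the nonnegativity of the linearization errors of nonsmooth summands to obtain dimension-dependent sample bounds for empirical risk minimizers.
- Piecewise deterministic samplers [2, 15] use state-dependent random events to avoid discretization bias, in [2] together with control variates.
- The change of measure in Lemma 3.6 is the argument behind the fluctuation relations of Jarzynski and Crooks [12, 7].

Our contribution is the stopping rule in a general mirror geometry, the inequality it yields (Theorem 3.7), and the resulting bounds on time and memory for finite sums (Theorem 4.4 and Section 5). Section 6 gives a lower bound for prescribed sweeps, and Section 7 returns to the applications of [3].

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. Throughout, $C\subseteq\mathbb R^n$ is compact and convex, and we know $x^c$ and $0<r\le R$ with
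$$x^c+r[-1,1]^n\subseteq C\subseteq x^c+R[-1,1]^n .$$
The ratio $R/r$ enters only through a logarithm. If $C$ has empty interior, one works in coordinates of its affine hull.

Let $H$ be lower semicontinuous and $\sigma$-strongly convex with respect to $\|\cdot\|$, with $\operatorname{dom}H=C$ and $0\le H\le D$ on $C$. We put
$$\varrho:=\sqrt{D/\sigma}.$$
Strong convexity at midpoints gives $\|u-u'\|\le\sqrt8\,\varrho\le3\varrho$ for $u,u'\in C$. The *mirror map* $\nabla H^*:\mathbb R^n\to C$ satisfies $\|\nabla H^*(y)-\nabla H^*(y')\|\le\|y-y'\|_*/\sigma$.

If $G$ is convex and Lipschitz on $C$, $G'$ is any subgradient selection and $x(\cdot)$ is a piecewise $C^1$ curve in $C$, then
$$\tfrac{d}{dt}G(x(t))=\langle G'(x(t)),\dot x(t)\rangle\quad\text{for almost every }t. \tag{1}$$
Indeed, wherever $x$ and $G\circ x$ are differentiable, one applies the subgradient inequality on both sides of $t$.

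We use two standard facts on marked point processes on a bounded interval; see [9].

**(P1)** Let $(t_j)$ be the points of a Poisson process of rate one, with independent marks $i_j$ of law $(q_i)$. For bounded predictable processes $\phi_i$ one has $\mathbb E\sum_j\phi_{i_j}(t_j)=\mathbb E\int\sum_iq_i\phi_i(t)\,dt$.

**(P2)** Suppose that events of finitely many types occur with bounded predictable intensities. The probability density of a realization is the product of the intensities of the events that occurred, times the conditional densities of any further marks, times $\exp(-\int\text{total intensity})$.

Operations are counted in exact real arithmetic. Elementary functions and the generation of a uniform random number have unit cost. The symbol $\widetilde O$ hides logarithmic factors.

## 3 A mirror descent algorithm with randomly stopped steps

The inequality of this section holds for arbitrary vector fields.

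**Problem 3.1.** *We are given Borel maps $g_i:C\to\mathbb R^n$ with $\|g_i\|_*\le M$, where $M>0$, and probabilities $q_i>0$, $i=1,\dots,m$, summing to one. Let $\bar g:=\sum_iq_ig_i$. We want to generate query points $x(t)\in C$ and mirror points $v(t)\in C$, $0\le t\le N$, for which $\int_0^N\langle\bar g(x(t)),v(t)-u\rangle\,dt$ is small for every $u\in C$.*

Fix $N\ge1$, $\theta\in(0,1/2]$ and $\Lambda\ge\ln(20NnR/r)$, and set
$$\eta:=\frac{\theta D}{5M\varrho\sqrt n\,\Lambda},\qquad \beta:=\frac{5\theta\sqrt n}{16M\varrho},\qquad \delta:=\frac{\beta\eta M^2}{\sigma}=\frac{\theta^2}{16\Lambda}. \tag{2}$$

**Definition 3.2.** We split $w\in\mathbb R$ as $w=\kappa(w)+\chi(w)$, where
$$\chi(w):=\int_0^w\min\{1,|s/\theta|^{2\Lambda-1}\}\,ds .$$

The function $\kappa$ is a smooth clipping. It is odd, equals $w-w|w/\theta|^{2\Lambda-1}/(2\Lambda)$ on $[-\theta,\theta]$, and is constant on each side of this interval. In particular $|\kappa|\le\theta$.

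**Lemma 3.3.** *For all $w\in\mathbb R$ one has $\delta\chi'(w)-\kappa(w)\chi(w)\le\delta/N$.*

*Proof.* By symmetry let $w\ge0$. Then $\kappa(w)\chi(w)\ge0$. If $w\le\theta/2$, then $\chi'(w)\le2^{1-2\Lambda}\le1/N$. If $\theta/2\le w\le\theta$, then $\chi(w)=w\chi'(w)/(2\Lambda)$ and $\kappa(w)\ge w/2$, so
$$\kappa(w)\chi(w)\ge\frac{w^2}{4\Lambda}\chi'(w)\ge\delta\chi'(w).$$
For $w\ge\theta$ the functions $\chi'$ and $\kappa$ are constant and $\chi$ increases. □

**Algorithm 3.4**

> Draw independently $x$ uniformly from $x^c+r[-1,1]^n$ and $y$ uniformly from $r'[-1,1]^n$, where $r':=D/(2nR)$. Set $t:=0$ and $v:=\nabla H^*(y)$.
>
> **while** $t<N$ **do**
>
> 1. Draw an exponential variable $e$ of mean $1$ and set $t':=\min\{t+e,N\}$.
> 2. *(Averaging)* Set $x:=v+\big(\frac{1+t}{1+t'}\big)^2(x-v)$ and $t:=t'$. If $t=N$, stop.
> 3. Draw $i$ with probability $q_i$ and set $g:=g_i(x)$.
> 4. *(Mirror step)* **repeat:** draw an exponential variable $s$ of mean $1/2$, and set $y:=y-s\eta g$ and $v:=\nabla H^*(y)$; **until** a coin with success probability $\frac12\big(1-\kappa(\beta\langle g,v-x\rangle)\big)$ succeeds.
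>
> **end while**

The coin succeeds with probability at least $1/4$. Hence step 4 evaluates the mirror map at most four times on average, and it does not evaluate $g_i$ again.

We regard the algorithm as a process in continuous time. The mirror steps take place at the points $t_j$ of a Poisson process of rate one on $[0,N]$. Between them $y$ and $v$ are constant and
$$\dot x(t)=\frac{2}{1+t}\,(v(t)-x(t)). \tag{3}$$
Thus $x(\cdot)$ is continuous and stays in $C$. Write
$$w_i(x,y):=\beta\langle g_i(x),\nabla H^*(y)-x\rangle .$$
For the $j$-th mirror step, with index $i_j$, put
$$x_j:=x(t_j),\quad g^j:=g_{i_j}(x_j),\quad y_j(s):=y(t_j-)-s\eta g^j,\quad w^j(s):=w_{i_j}(x_j,y_j(s)).$$
Step 4 thins a Poisson process of rate two. It therefore ends at $y_j(\tau_j)$, where the length $\tau_j$ has hazard rate $1-\kappa(w^j(s))$.

The next two lemmas treat the parts $\chi$ and $\kappa$ of $w$ separately. We denote by $\mathbb E_j$ the expectation given $t_j$, $i_j$ and everything that precedes the $j$-th mirror step.

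**Lemma 3.5.** *One has $|\mathbb E_j\tau_j-1|\le2\theta$ and*
$$\chi(w^j(0))-\mathbb E_j\int_0^{\tau_j}\chi(w^j(s))\,ds\le\frac1N .$$

*Proof.* Write $w=w^j$. The survival function $S(s)=\exp\big(-\int_0^s(1-\kappa(w))\big)$ of $\tau_j$ lies between $e^{-(1+\theta)s}$ and $e^{-(1-\theta)s}$. This gives the first claim, and $\int_0^\infty S\le2$.

The function $w$ is bounded, and it is $\delta$-Lipschitz by (2). Integrating the derivative of $\chi(w)S$ over $[0,\infty)$ gives
$$\chi(w(0))=\int_0^\infty S\,\big[(1-\kappa(w))\chi(w)-\chi'(w)w'\big]\,ds .$$
Moreover, $\mathbb E_j\int_0^{\tau_j}\chi(w)=\int_0^\infty S\chi(w)$. Since $\chi'\ge0$, the difference of the two is at most
$$\int_0^\infty S\,[\delta\chi'(w)-\kappa(w)\chi(w)]\,ds\le\frac{2\delta}N\le\frac1N$$
by Lemma 3.3. □

**Lemma 3.6.** *The random variable*
$$\Xi:=\int_0^N\sum_{i=1}^mq_i\,\kappa\big(w_i(x(t),y(t))\big)\,dt-\sum_j\int_0^{\tau_j}\kappa(w^j(s))\,ds$$
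*satisfies $\mathbb E\,\Xi\le3n\Lambda-1$.*

*Proof.* The variable $\Xi$ is integrable, because $|\kappa|\le\theta$ and $\mathbb E\sum_j\tau_j\le2N$. Extend each $g_i$ by zero outside $C$.

*Change of variables.* Call the finite list $\omega=(t_j,i_j,\tau_j)_j$ the *record* of a run. Let $d\omega$ be counting measure in the length of the list and in the indices, and Lebesgue measure in the ordered times and in the lengths $\tau_j$.

For a fixed record, the final state is $\zeta_N=\Phi_\omega(\zeta_0)$, where $\zeta=(x,y)$ and $\Phi_\omega$ is a composition of maps of the forms
$$(x,y)\mapsto\big(\alpha x+(1-\alpha)\nabla H^*(y),\,y\big),\qquad (x,y)\mapsto\big(x,\,y-\tau\eta g_i(x)\big).$$
These are Borel bijections of $\mathbb R^{2n}$. By Fubini's theorem they multiply Lebesgue measure by $\alpha^n$ and by $1$, respectively. The product of the factors $\alpha$ in step 2 is $(1+N)^{-2}$. Hence, for every record and every Borel function $\psi\ge0$,
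$$\int\psi(\Phi_\omega(\zeta))\,d\zeta=(1+N)^{2n}\int\psi(\zeta)\,d\zeta. \tag{4}$$

*Time reversal.* By (P2), the density of the record given $\zeta_0$ is
$$P(\omega\mid\zeta_0)=e^{-N}\prod_jq_{i_j}\big(1-\kappa(w^j(\tau_j))\big)\exp\Big(-\tau_j+\int_0^{\tau_j}\kappa(w^j(s))\,ds\Big).$$

Define a second process, which starts from any $\zeta_N\in\mathbb R^{2n}$ at time $N$ and runs (3) backwards to time $0$. In state $(x,y)$, index $i$ fires with intensity $q_i(1-\kappa(w_i(x,y)))$. When it fires, $y$ is replaced by $y+\tau\eta g_i(x)$, where $\tau$ is exponential with mean one. Let $Q(\omega\mid\zeta_N)$ be the density of its record. The intensities are bounded, so $\int Q(\omega\mid\zeta_N)\,d\omega=1$.

If $\zeta_N=\Phi_\omega(\zeta_0)$, the backward process with record $\omega$ retraces the forward trajectory. Index $i_j$ then fires in the state $(x_j,y_j(\tau_j))$. By (P2),
$$Q(\omega\mid\zeta_N)=\exp\Big(-N+\int_0^N\sum_iq_i\kappa\big(w_i(x(t),y(t))\big)dt\Big)\prod_jq_{i_j}\big(1-\kappa(w^j(\tau_j))\big)e^{-\tau_j}.$$
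Consequently
$$Q(\omega\mid\Phi_\omega(\zeta_0))=e^{\Xi}\,P(\omega\mid\zeta_0).$$

The initial state has the constant density $\pi_0=(4rr')^{-n}$ on its support. For any probability density $\pi$ on $\mathbb R^{2n}$, the last identity and (4) give
$$\mathbb E\,\frac{e^{\Xi}\,\pi(\zeta_N)}{\pi_0}\le\iint Q(\omega\mid\Phi_\omega(\zeta))\,\pi(\Phi_\omega(\zeta))\,d\zeta\,d\omega=(1+N)^{2n}.$$
By Jensen's inequality,
$$\mathbb E\,\Xi\le2n\ln(1+N)+\mathbb E\ln\frac{\pi_0}{\pi(\zeta_N)}. \tag{5}$$

*Choice of $\pi$.* Testing $g_i(x)$ on opposite vertices of the inner cube shows $2r\|g_i(x)\|_1\le3M\varrho$. Also $\eta M\varrho\le D$. Hence every coordinate of $y(N)$ has expected absolute value at most $R':=r'+3ND/r$, and $R'/r'\le7NnR/r$.

Let $\pi$ be the product of the uniform density on $x^c+R[-1,1]^n$ and the density $(2R')^{-n}e^{-\|y\|_1/R'}$. Then (5) yields
$$\mathbb E\,\Xi\le n\Big[2\ln(1+N)+\ln\frac Rr+\ln\frac{7NnR}{r}+1\Big].$$
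The last two terms in the bracket sum to at most $\Lambda$. The first two sum to at most $2\Lambda-2\ln10$. □

**Theorem 3.7.** *For Problem 3.1, Algorithm 3.4 with the parameters (2) satisfies, for every fixed $u\in C$,*
$$\mathbb E\int_0^N\Big(\langle\bar g(x(t)),v(t)-u\rangle-2\theta\sum_{i=1}^mq_i\,|\langle g_i(x(t)),x(t)-u\rangle|\Big)dt\le\frac{20M\varrho\sqrt n\,\Lambda}{\theta}.$$

*Proof.* Put $v_j(s):=\nabla H^*(y_j(s))$. The expected number of mirror steps is $N$. Summing the second inequality of Lemma 3.5 and using (P1) gives
$$\mathbb E\int_0^N\sum_iq_i\chi\big(w_i(x(t),y(t))\big)\,dt-\mathbb E\sum_j\int_0^{\tau_j}\chi(w^j(s))\,ds\le1 .$$
Add Lemma 3.6, use $\kappa(w)+\chi(w)=w$, and divide by $\beta$:
$$\mathbb E\int_0^N\langle\bar g(x),v-x\rangle\,dt\le\mathbb E\sum_j\int_0^{\tau_j}\langle g^j,v_j(s)-x_j\rangle\,ds+\frac{3n\Lambda}{\beta}. \tag{6}$$

Let $V(y):=H^*(y)-\langle y,u\rangle+H(u)\ge0$. Then $\frac{d}{ds}V(y_j(s))=-\eta\langle g^j,v_j(s)-u\rangle$, and $V(y(0))\le2nRr'+D=2D$. Since $y$ changes only in mirror steps,
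$$\sum_j\int_0^{\tau_j}\langle g^j,v_j(s)-u\rangle\,ds\le\frac{2D}{\eta}. \tag{7}$$

Finally, the first claim of Lemma 3.5 and (P1) give
$$\mathbb E\sum_j\tau_j\langle g^j,x_j-u\rangle\ge\mathbb E\int_0^N\Big(\langle\bar g(x),x-u\rangle-2\theta\sum_iq_i|\langle g_i(x),x-u\rangle|\Big)dt. \tag{8}$$
By (6)–(8), the left-hand side of the claim is at most
$$\frac{2D}\eta+\frac{3n\Lambda}\beta=\Big(10+\frac{48}5\Big)\frac{M\varrho\sqrt n\,\Lambda}\theta .$$
□

*Remark 3.8.* The usual mirror descent estimate has the term $N\eta M^2/\sigma$. In (6) its place is taken by $3n\Lambda/\beta=(48n\Lambda^2/\theta^2)\,\eta M^2/\sigma$. This is why the stepsize in (2) depends only logarithmically on $N$.

## 4 An accelerated incremental algorithm for nonsmooth sums

**Problem 4.1.** *We consider*
$$\min_{x\in C}F(x),\qquad F:=\sum_{i=1}^mf_i,$$
*where each $f_i:C\to\mathbb R$ is convex. For each $i$ we can evaluate a fixed Borel subgradient selection $f_i'$, and we know $L_i>0$ with $\|f_i'\|_*\le L_i$ on $C$.*

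Let $L:=\sum_iL_i$, $q_i:=L_i/L$ and $F':=\sum_if_i'$, and fix a minimizer $x^*$. The linearization errors
$$B_i(u,x):=f_i(u)-f_i(x)-\langle f_i'(x),u-x\rangle,\qquad B:=\sum_iB_i,$$
are nonnegative. We measure progress by
$$\Gamma(x):=\langle F'(x),x-x^*\rangle=F(x)-F(x^*)+B(x^*,x).$$
This quantity bounds both the error of $x$ and the error at $x^*$ of the linearization at $x$. It is at most $3L\varrho$.

**Algorithm 4.2** *(one epoch, with anchor $z\in C$ and parameters $c\in(0,1]$, $N$, $\Lambda$)*

> 1. Compute $F'(z)$.
> 2. Draw $t^*$ uniformly from $[0,N]$.
> 3. Run Algorithm 3.4 with $M:=5L$, $\theta:=c/12$ and
> $$g_i(x):=F'(z)+\frac{1+c}{q_i}\big(f_i'(x)-f_i'(z)\big).$$
> 4. Return $z^+:=x(t^*)$.

The vectors $f_i'(z)$ are recomputed when needed and are not stored.

**Lemma 4.3.** *If $N\ge1$ and $\Lambda\ge\ln(20NnR/r)$, then*
$$\mathbb E\,\Gamma(z^+)\le6c\,\Gamma(z)+\frac{A}{cN},\qquad A:=3700\,L\varrho\sqrt n\,\Lambda .$$

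*Proof.* We have $\|g_i\|_*\le L+2(1+c)L\le M$. The mean field $\bar g$ is a subgradient selection of the convex, $3L$-Lipschitz function $G:=F+cB(\cdot,z)$. For $x\in C$ consider the nonnegative numbers
$$a:=F(x)-F(x^*),\qquad d:=B(x,z),\qquad e:=B(x^*,x),\qquad e_0:=B(x^*,z).$$
Then $\Gamma(x)=a+e$, $e_0\le\Gamma(z)$, and
$$\Delta(x):=G(x)-G(x^*)=a+c(d-e_0),\qquad\langle\bar g(x),x-x^*\rangle=\Delta(x)+(1+c)e .$$

By (1) and (3), $\langle\bar g(x),v-x\rangle=\frac{1+t}2\frac d{dt}\Delta(x(t))$ almost everywhere. Integration by parts gives
$$\int_0^N\langle\bar g(x),v-x^*\rangle\,dt=\frac{1+N}2\Delta(x(N))-\frac12\Delta(x(0))+\int_0^N\Big(\frac12\Delta(x)+(1+c)e\Big)dt. \tag{9}$$
Since $-ce_0\le\Delta\le9L\varrho$, the two boundary terms together are at least $-Nce_0-5L\varrho$.

Next we bound the relative error in Theorem 3.7. The definitions give
$$\langle F'(z),x-x^*\rangle=a-d+e_0,$$
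$$\langle f_i'(x)-f_i'(z),x-x^*\rangle=B_i(x^*,x)+B_i(x,z)-B_i(x^*,z).$$
As every $B_i$ is nonnegative and $1+c\le2$,
$$\sum_iq_i|\langle g_i(x),x-x^*\rangle|\le a+3(d+e+e_0). \tag{10}$$
Subtract $2\theta=c/6$ times the right-hand side of (10) from the last integrand in (9). The terms in $d$ cancel, which is the purpose of the factor $1+c$ in $g_i$. What remains is
$$\Big(\frac12-\frac c6\Big)a+\Big(1+\frac c2\Big)e-ce_0\ \ge\ \frac13\Gamma(x)-ce_0 .$$

Theorem 3.7 with $u=x^*$ now yields
$$\frac13\,\mathbb E\int_0^N\Gamma(x(t))\,dt\le2Nce_0+5L\varrho+\frac{1200L\varrho\sqrt n\,\Lambda}{c}.$$
Multiplying by $3/N$ finishes the proof. □

We can now state the main result.

**Theorem 4.4.** *For Problem 4.1 and $\varepsilon>0$ let*
$$\Lambda:=c_0\ln\Big(mn\,\frac Rr\Big(2+\frac{L\varrho}{\varepsilon}\Big)\Big),$$
*where $c_0$ is a sufficiently large absolute constant, and let $A$ be as in Lemma 4.3. Put $z_0:=x^c$ and $E_0:=3L\varrho$. As long as $E_k>\varepsilon$, set*
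$$E_{k+1}:=\min\Big\{\frac{E_k}2,\sqrt{\frac{24AE_k}m}\Big\},\qquad c:=\frac{E_{k+1}}{12E_k},\qquad N_k:=\frac{24AE_k}{E_{k+1}^2},$$
*and obtain $z_{k+1}$ from Algorithm 4.2 with anchor $z_k$ and parameters $c,N_k,\Lambda$. Then the last point $\hat z\in C$ satisfies*
$$\mathbb E\,F(\hat z)-F(x^*)\le\varepsilon .$$
*The expected number of evaluations of individual subgradients is at most*
$$K_\varepsilon:=3m\log_2\log_2(2m)+\frac{576A}{\varepsilon}=O\Big(m\log\log(4m)+\frac{\sqrt n\,L\varrho\,\Lambda}{\varepsilon}\Big).$$
*In expectation the method also uses $O(K_\varepsilon)$ evaluations of $\nabla H^*$ and $O(nK_\varepsilon)$ further operations. It stores $O(n)$ real numbers, apart from a table for sampling from $(q_i)$, which is unnecessary if the $L_i$ are equal.*

*Proof.* We have $N_k=\max\{96A/E_k,\,m\}\le m+96A/\varepsilon$. Hence $\Lambda\ge\ln(20N_knR/r)$ for all $k$ if $c_0$ is large enough. If $\mathbb E\,\Gamma(z_k)\le E_k$, then Lemma 4.3, applied conditionally on $z_k$, gives
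$$\mathbb E\,\Gamma(z_{k+1})\le\tfrac12E_{k+1}+\tfrac12E_{k+1}.$$
Since $\Gamma(z_0)\le E_0$, the error bound follows by induction.

Epoch $k$ uses on average at most $m+2N_k\le3N_k$ subgradients. Let $\rho_k:=mE_k/(24A)$, so that $\rho_0\le m$.

While $\rho_k>4$, we have $N_k=m$ and $\rho_{k+1}=\sqrt{\rho_k}$. There are at most $\log_2\log_2(2m)$ such epochs.

In the remaining epochs $N_k=96A/E_k$, $E_{k+1}=E_k/2$ and $E_k>\varepsilon$. Their horizons therefore sum to at most $192A/\varepsilon$. This gives $K_\varepsilon$.

Each mirror step needs on average at most four evaluations of the mirror map and $O(n)$ operations. An index can be drawn in constant time by the alias method. Only $z$, $F'(z)$, $x$, $y$, $v$, $g$ and the output have to be kept. □

*Remark 4.5.* The proof uses that the subgradients come from fixed functions: Lemma 3.6 needs fields that depend only on the query point, and (9) needs the chain rule. There is thus no conflict with the memory lower bounds of [4], which concern separation oracles for feasibility problems.

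## 5 Linear operators, Nesterov smoothing and growth conditions

For sparse data, even the $O(n)$ operations per step can be avoided.

**Corollary 5.1.** *Let $C=\{x:|x|\le R_0\}$ and $f_i(x)=h_i(\langle a_i,x\rangle)$. Suppose that $h_i:\mathbb R\to\mathbb R$ is convex and $\ell_i$-Lipschitz, with a subgradient computable in $O(1)$ operations. Suppose also that each $a_i\neq0$ has at most $s$ nonzero entries and that $n\le ms$. With $L=\sum_i\ell_i|a_i|$, expected error $\varepsilon$ is reached with an expected number of*
$$O\Big(s\Big(m\log\log(4m)+\frac{\sqrt n\,LR_0\Lambda}\varepsilon\Big)\Big)$$
*operations.*

*Proof.* Take $H=\frac12|\cdot|^2$ on $C$, so that $v=\min\{1,R_0/|y|\}\,y$. Within an epoch let $b:=F'(z)$. Every $g_i(x)$ is $b$ plus a multiple of $a_i$. We keep the representations
$$y=u+\alpha b,\qquad(1+t)^2x=u'+\alpha'u+\alpha''b,$$
together with the numbers $|u|^2$, $|b|^2$, $\langle u,b\rangle$ and $\langle u',b\rangle$.

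Averaging adds a multiple of $y$ to $(1+t)^2x$, so it changes only $\alpha'$ and $\alpha''$. An update of $y$ changes $\alpha$ and adds some $\lambda a_i$ to $u$. We compensate by subtracting $\alpha'\lambda a_i$ from $u'$. These changes, the updates of the stored numbers, and the evaluation of $|y|$, $\langle a_i,x\rangle$, $\langle a_i,z\rangle$ and $\langle g,v-x\rangle$ all cost $O(s)$. Starting and ending an epoch costs $O(ms+n)$. □

We next admit summands that are only proper, convex and lower semicontinuous. In place of Lipschitz constants we need bounds on a dual solution.

**Problem 5.2.** *We consider*
$$\mathrm{OPT}:=\min_{x\in C}\sum_{i=1}^mh_i(A_ix),$$
*where $h_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and $A_i:(\mathbb R^n,\|\cdot\|)\to(\mathbb R^p,|\cdot|)$ are linear and nonzero. We assume that there are $x^*\in C$ and $u_i^*\in\partial h_i(A_ix^*)$ with $\sum_i\langle u_i^*,A_i(x-x^*)\rangle\ge0$ for all $x\in C$. We also assume that numbers $b_i>0$ with $|u_i^*|\le b_i$ are known.*

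For $0<\gamma\le\varepsilon/(2\sum_ib_i^2)$ we use the Nesterov smoothings
$$f_i^\gamma(x):=\max_{|u|\le2b_i}\Big\{\langle A_ix,u\rangle-h_i^*(u)-\frac\gamma2|u|^2\Big\}.$$
Their gradients are bounded in the dual norm by $L_i:=2b_i\|A_i\|$.

**Corollary 5.3.** *For Problem 5.2, apply Theorem 4.4 to the functions $f_i^\gamma$. After at most $K_\varepsilon$ gradient evaluations on average, a number independent of $\gamma$, it returns $\hat z\in C$ for which there are $\xi_i\in\operatorname{dom}h_i$ with*
$$\mathbb E\sum_ih_i(\xi_i)\le\mathrm{OPT}+2\varepsilon,\qquad\mathbb E\sum_ib_i|\xi_i-A_i\hat z|\le2\varepsilon .$$

*Proof.* By Fenchel duality [19], $f_i^0(x)=\min_\xi\{h_i(\xi)+2b_i|\xi-A_ix|\}$. The minimum is attained because $h_i$ has an affine minorant of slope at most $b_i$. Let $\xi_i$ be the minimizer of least norm for $x=\hat z$. From $f_i^\gamma\le f_i^0\le f_i^\gamma+2\gamma b_i^2$ and $f_i^0\le h_i\circ A_i$ we get
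$$\mathbb E\sum_i\big(h_i(\xi_i)+2b_i|\xi_i-A_i\hat z|\big)\le\mathrm{OPT}+2\varepsilon .$$
The subgradient inequalities at $A_ix^*$ give $\sum_ih_i(\xi_i)\ge\mathrm{OPT}-\sum_ib_i|\xi_i-A_i\hat z|$. Both claims follow. □

Restarting gives faster rates under growth conditions.

**Corollary 5.4.** *Let the $f_i$ be convex on $\mathbb R^n$, with computable values and fixed Borel subgradient selections. Suppose that $F$ has a nonempty set $X^*$ of minimizers and that*
$$F(x)-\min F\ge\mu\operatorname{dist}(x,X^*)^\nu\quad\text{for all }x,$$
*in the Euclidean distance, with known $\mu>0$ and $\nu\in[1,2]$. Let $\operatorname{dist}(z_0,X^*)\le r_0$, and let $|f_i'|\le L_i$ on the ball of radius $2r_0$ about $z_0$. For $0<\varepsilon\le\mu r_0^\nu$, an $\varepsilon$-minimizer is found with probability at least $0.99$ using on average*
$$\widetilde O\big(m+\sqrt n\,L\,\mu^{-1/\nu}\varepsilon^{1/\nu-1}\big)$$
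*calls to the summands, $O(n)$ operations per call, and working memory $O(n)$.*

*Proof.* Let $r_j:=2^{-j}r_0$ and $\varepsilon_j:=\mu(r_j/2)^\nu$. In stage $j$, apply Theorem 4.4 with accuracy $\varepsilon_j/2$ on the ball of radius $r_j$ about the current point. Repeat this independently and keep the point of smallest value. All these balls lie within distance $2r_0$ of $z_0$.

If the ball meets $X^*$, each run has error at most $\varepsilon_j$ with probability at least $1/2$. A point with this error is within $r_{j+1}$ of $X^*$. We stop after the first stage with $\varepsilon_j\le\varepsilon$. If there are $S$ stages, $\lceil\log_2(100S)\rceil$ repetitions per stage suffice. In every stage $\varepsilon_j\ge\varepsilon/4$, so $r_j/\varepsilon_j\le4\mu^{-1/\nu}\varepsilon^{1/\nu-1}$. □

## 6 A lower bound for prescribed sweeps

We say that a method has a *prescribed sweep* if its finite, possibly random, list of queried indices does not depend on the oracle's answers. The query points may be chosen arbitrarily, with unlimited time and memory. Random sweeping as in [5] and the method of Theorem 4.4 are of this kind. The following bound uses the classical device of hidden signs [16].

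**Proposition 6.1.** *Let $1\le p\le\infty$, $\alpha:=\max\{1/2,1-1/p\}$ and $\max\{m,n\}\le N\le mn/9$. Consider a method with a prescribed sweep that makes on average at most $N$ calls for a value and a subgradient. There is an instance of Problem 4.1 on the unit ball of $\|\cdot\|_p$, with $L_i=L/m$, on which its expected error is at least $Ln^\alpha/(51N)$.*

*Proof.* By scaling let $L=m$. We first choose vectors $h_1,\dots,h_n$ of dual norm at most one and a number $a>0$ with the following property: for all signs $s_j$, some point $x^*$ of the ball satisfies $s_j\langle h_j,x^*\rangle=a$ for every $j$.

For $p\ge2$ take the coordinate vectors and $a=n^{-1/p}$. For $p<2$ take an orthonormal basis $(\phi_j)$ with entries bounded by $\sqrt{2/n}$, such as the discrete cosine basis, and put
$$h_j=n^{1/p-1/2}\phi_j/\sqrt2,\qquad x^*=n^{-1/p}\sum_js_j\phi_j,\qquad a=(2n)^{-1/2}.$$
In both cases $na\ge n^\alpha/\sqrt2$.

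Let $d:=\lceil8N/m\rceil\le9N/m\le n$ and $b:=\lfloor n/d\rfloor$, so that $n/(2d)\le b\le m$. Fix $b$ disjoint blocks of $d$ indices from $\{1,\dots,n\}$, and draw independent uniform signs. Assign the blocks to distinct summands uniformly at random. The summand of block $I$ is
$$f_I(x):=\max\Big\{0,\ \max_{j\in I}\big(a-s_j\langle h_j,x\rangle\big)\Big\},$$
and all other summands vanish. The minimum of $F$ is zero.

To answer a query to $f_I$, the oracle scans $j\in I$ by decreasing $|\langle h_j,x\rangle|$, breaking ties by index. It discloses the signs until it meets one with $s_j\langle h_j,x\rangle\le0$. This piece attains the maximum, which is then at least $a$, and its value and gradient are returned. If the scan does not stop, all signs of the block have been disclosed, and a fixed rule selects the subgradient.

Each newly disclosed sign stops the scan with probability at least $1/2$. So a query discloses on average at most two new signs. The summand $f_I$ receives on average at most $N/m$ queries, since the sweep is prescribed. Count the output $\hat z$ as one more query. Then the expected number of disclosed signs in $I$ is at most $2(N/m+1)\le d/2$.

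With probability at least $1/2$, some sign of $I$ thus remains hidden. In that case the last scan stopped, and $f_I(\hat z)\ge a$. Therefore
$$\mathbb EF(\hat z)\ge\frac{ba}2\ge\frac{na}{4d}\ge\frac{m\,n^\alpha}{36\sqrt2\,N}\ge\frac{m\,n^\alpha}{51N}.$$
Some realization of the instance attains this bound. □

*Remark 6.2.* Theorem 4.4 gives the matching complexity $\widetilde O(m+Ln^\alpha/\varepsilon)$. For $p\ge2$ use the Euclidean norm and $H=\frac12|\cdot|^2$, so that $\varrho\le n^{1/2-1/p}$. For $p<2$ use $H=\frac12\|\cdot\|_{p'}^2$ with $p'=\max\{p,1+1/\ln n\}$, so that $\varrho=O(\sqrt{\ln n})$. We claim no optimality among methods that select the summands adaptively or use proximal points.

## 7 Applications

We state what the results give for the three models treated in [3]. All errors and operation counts are in expectation unless stated otherwise.

### 7.1 Continuous location problem

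Let $f_i(x)=w_i|x-c_i|$ on a planar disc of radius $R_0$, and let $W=\sum_iw_i$. Since $n=2$, Theorem 4.4 reaches error $\varepsilon$ in $O(m\log\log(4m)+WR_0\Lambda/\varepsilon)$ operations. The bound for stochastic mirror descent is $O(W^2R_0^2/\varepsilon^2)$.

### 7.2 Tomography

Let $f_i(x)=-y_i\ln\sum_jr_{ij}x_j$ on the unit simplex, with $y_i,r_{ij}>0$. Use the $\ell_1$ norm and $H(x)=\ln n+\sum_jx_j\ln x_j$. Then $\varrho=\sqrt{\ln n}$, and one may take $L_i=y_i\max_jr_{ij}/\min_jr_{ij}$. In the first $n-1$ coordinates one may take $R/r=2n$. The mirror map costs $O(n)$, so the total cost is $\widetilde O(mn+n^{3/2}L/\varepsilon)$.

### 7.3 SVM

Consider the average hinge loss $\frac1m\sum_i\max\{0,1-Y_i\langle X_i,x\rangle\}$ with $Y_i=\pm1$ and $|X_i|\le1$. For $s$-sparse data with $n\le ms$ and the constraint $|x|\le R_0$, Corollary 5.1 gives
$$\widetilde O\big(s(m+\sqrt n\,R_0/\varepsilon)\big)$$
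operations. An $\ell_1$ penalty $\lambda\|x\|_1$ can be included as $n$ further summands with one nonzero entry each. This multiplies the second term by $1+\lambda n$ and replaces $m$ by $m+n$.

With the penalty $\frac\lambda2|x|^2$ and no constraint, Corollary 5.4 applies with $\nu=2$, $\mu=\lambda/2$, $r_0=1/\lambda$ and $L=3$. For $\varepsilon\le1/(2\lambda)$ it finds an $\varepsilon$-minimizer with probability at least $0.99$ in
$$\widetilde O\Big(n\Big(m+\sqrt{\frac n{\lambda\varepsilon}}\Big)\Big)$$
operations. The corresponding bound for accelerated stochastic dual coordinate ascent [20] has $m$ in place of $n$ under the square root.

## 8 Conclusions

Stochastic incremental mirror descent for Lipschitz convex sums can be accelerated to the order $\sqrt n/N$, up to a logarithm and $O(\log\log m)$ initial passes. This holds for every bounded strongly convex $H$, and it keeps both the cost per step and the linear memory of the basic method. The acceleration comes from averaging, a control variate and the random stopping of the steps. Smoothing is not needed, although it can be used to admit summands that are not Lipschitz.

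The constants have not been optimized, and we report no numerical experiments. The method needs the bounds $L_i$, and the change of variables in Lemma 3.6 assumes exact arithmetic. A finite-precision analysis and a version that adapts to unknown Lipschitz constants are left open.
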